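\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xh}{\widehat{\mathcal{X}}}
\newcommand{\PRA}{\mathbb{P}_{\mathrm{RA}}}
\newcommand{\x}{\bm{x}}
\newcommand{\f}{\bm{f}}
\newcommand{\bth}{\bm{\theta}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Continuous Barrier-like Characterization
for Discrete-Time Stochastic Reach-Avoid Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Xue's theorem on continuous
barrier functions for infinite-horizon reach-avoid verification. The setting is a
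discrete-time system that is continuous in the state and driven by i.i.d.\
disturbances, with bounded open safe and target sets, a compact initial set, and
bounded one-step successors of the safe set. The theorem says that a barrier
function certifies a prescribed lower bound on the reach-avoid probability, and
that a continuous one exists if the probability strictly exceeds that bound at
every initial state. The original proof regularizes a lower semicontinuous barrier
function with Egoroff's theorem and needs uniformly absolutely continuous
transition kernels. We instead write the barrier function down. A series built
from distance functions gives each trajectory a score that is positive exactly
when the trajectory succeeds, and the expected $j$th root of this score, minus
$1/j$, is a barrier function for all large $j$. No absolute continuity is used.
That hypothesis can therefore also be dropped from the existence theorem for
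polynomial barrier functions and, for polynomial systems with basic semialgebraic
regions, from the completeness theorem for sum-of-squares (SOS) synthesis.
\end{abstract}

\section{Introduction}

A reach-avoid specification asks a system to enter a target set without first
leaving a safe set. When the dynamics are random, the goal of verification is to
show that this happens with probability at least $\epsilon$ from each admissible
initial state. Barrier functions reduce this statement about infinite
trajectories to a few inequalities that involve a single step of the dynamics. A
converse theorem then shows that such a function is there to be found.

For computation, the regularity of the function matters. The converse theorems of
Xue \cite{xue-pointwise} and of Xue and Ong \cite{xue-ong} use the discounted
value $\mathbb{E}[\gamma^{\tau}]$, where $\tau$ is the reach-avoid hitting time.
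This function may jump, in which case polynomials cannot approximate it uniformly.
Xue \cite[Theorem~1]{xue-continuous} obtained a continuous barrier function by
repairing the jumps. That proof takes the lower semicontinuous (l.s.c.) function
of \cite{xue-ong}, approximates it from below, confines the bad part of the error
to a set of small Lebesgue measure by Egoroff's theorem, and assumes that all
transition kernels give uniformly small mass to such sets. Its sufficiency half is
a limit of a finite-horizon estimate from \cite{xue-finite}.

Our approach is to avoid creating the jumps. Let $d$ and $d_r$ be the distances to
the complements of the safe set and of the target set, both capped at $1/2$, and
give a trajectory $\x_0,\x_1,\dots$ the score
\[
S=\sum_{k\ge0}d(\x_0)\cdots d(\x_{k-1})\,d_r(\x_k).
\]
The score is continuous in $\x_0$. It is positive exactly when the trajectory
meets the specification. If $\x_0$ is not in the target, deleting $\x_0$ at least
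doubles it. These three facts imply, respectively, that $\mathbb{E}[S^{1/j}]$ is
continuous, that it increases to the reach-avoid probability as $j\to\infty$, and
that it satisfies the one-step barrier inequality with discount factor $2^{-1/j}$.

The contributions are as follows. All are made under the standing hypotheses of
\cite{xue-continuous}, recalled in Assumption~\ref{ass:main}.
\begin{enumerate}
\item We prove both directions of \cite[Theorem~1]{xue-continuous} from
compactness and the basic theorems of integration. No earlier result on barrier
functions is used, and there is no approximation error to estimate.
\item The proof makes no absolute continuity assumption. Continuous and polynomial
barrier functions thus exist whenever the specification holds with a strict
margin, even if the noise is discrete, degenerate, or absent.
\item For polynomial systems with basic semialgebraic regions, the completeness of
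SOS synthesis under a strict margin extends to such noise as well.
\end{enumerate}

\section*{Related Work}

Barrier methods for stochastic verification were developed by Prajna, Jadbabaie
and Pappas \cite{prajna}, and a condition for discrete-time reach-avoid problems
was given in \cite{xue-acc}. Necessity was proved for one initial state in
\cite{xue-pointwise} and for a compact initial set in \cite{xue-ong}. The latter
paper finds a common discount factor through semicontinuity of the discounted
value and of the least admissible discount factor. The closest work is
\cite{xue-continuous}, which contains the only earlier proof of the continuous
converse that we know. Its absolute continuity hypothesis is inherited by a later
application to deterministic control systems \cite{xue-control}.

Several ideas behind our construction are established. Measuring by distances how
well a trajectory satisfies a temporal formula is the robust semantics of Fainekos
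and Pappas \cite{fainekos}. De Alfaro et al.\ \cite{dealfaro} use real-valued
predicates and discounting to make temporal properties of stochastic systems
stable under perturbation. Mohajerin Esfahani, Chatterjee and Lygeros
\cite{esfahani} approximate reach-avoid values of diffusions conservatively by
using continuous payoffs. Accumulating a function along trajectories is the
classical way to prove converse Lyapunov theorems \cite{massera}; continuous
converse Lyapunov functions for discrete-time stochastic systems appear in
\cite{teel}. Our sufficiency proof is the usual comparison argument of discounted
dynamic programming \cite{bertsekas}.

\medskip
\noindent\textbf{From Regularization to a Formula.}
From \cite{xue-pointwise,xue-ong} we keep the plan of sending the discount factor
to one and using compactness of the initial set. From \cite{xue-continuous} we
keep the constant shift that makes the inequalities strict, and the passage to
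polynomials and SOS certificates. What we add is the payoff $S^{1/j}$ in place of
$\gamma^\tau$. It makes both the semicontinuity analysis and the subsequent
regularization unnecessary.

\medskip
Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:main} contains the
proof. Section~\ref{sec:sos} draws the consequence for SOS programming,
Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:con} concludes.

We write $\mathbb{N}=\{0,1,\dots\}$, $\overline{A}$ for the closure of $A$, $C(A)$
for the continuous real functions on $A$, and $\R[\x]$ for the real polynomials.
An empty product equals $1$, and $\inf\emptyset=\infty$.

\section{Preliminaries}\label{sec:pre}

We first describe the system and the verification problem, and then recall the
theorem to be reproved.

\subsection{Discrete-Time Stochastic Systems}

The state $\x_k\in\R^n$ evolves by
\[
\x_{k+1}=\f(\x_k,\bth_k),\qquad k\in\mathbb{N},
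\]
where the $\bth_k$ are i.i.d.\ with a Borel law $\mathbb{P}_{\bth}$ on
$\Theta\subseteq\R^m$. The sequence $\pi=(\bth_0,\bth_1,\dots)$ has the product
law $\mathbb{P}_\pi$, and $\mathbb{E}_{\bth}$, $\mathbb{E}_\pi$ are the associated
expectations. Given $\x$ and $\pi$, we always write $\x_0=\x,\x_1,\x_2,\dots$ for
the resulting trajectory. Fix a safe set $\X$, a target set $\X_r$, and an initial
set $\X_0$. For $\x\in\R^n$ put
\[
\tau(\x,\pi):=\inf\{k\in\mathbb{N}\mid \x_0,\dots,\x_k\in\X,\ \x_k\in\X_r\},
\qquad
\PRA(\x):=\mathbb{P}_\pi\bigl(\tau(\x,\pi)<\infty\bigr).
\]

\begin{problem}
For a given $\epsilon\in(0,1)$, certify that $\PRA\ge\epsilon$ on $\X_0$.
\end{problem}

We say that the specification holds with a \emph{strict margin} if
$\PRA(\x)>\epsilon$ for every $\x\in\X_0$. The following hypotheses are those of
\cite[Assumption~1]{xue-continuous}.

\begin{assumption}\label{ass:main}\leavevmode
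\begin{enumerate}
\item The map $\f:\R^n\times\Theta\to\R^n$ is continuous in $\x$ for each $\bth$
and measurable in $\bth$ for each $\x$.
\item The sets $\X_r\subseteq\X$ are open and bounded.
\item The set $\X_0$ is a compact subset of $\X\setminus\X_r$.
\item A compact set $\Xh$ contains $\overline{\X}$ and $\f(\overline{\X},\Theta)$.
\end{enumerate}
\end{assumption}

A map as in item~1 is jointly measurable \cite[Lemma~4.51]{aliprantis}. By
induction, each $\x_k$ is jointly measurable in $(\x,\pi)$ and continuous in $\x$.
In particular $\PRA$ is Borel, by Fubini's theorem. For a bounded Borel function
$g$, let
\[
(Tg)(\x):=\mathbb{E}_{\bth}\bigl[g(\f(\x,\bth))\bigr].
\]
The operator $T$ is linear and monotone, and it fixes constants. By item~4, the
values of $g$ on $\Xh$ determine $Tg$ on $\overline{\X}$.

Write $\pi=(\bth_0,\pi')$. The tail $\pi'$ has law $\mathbb{P}_\pi$, is
independent of $\bth_0$, and generates the trajectory $\x_1,\x_2,\dots$ from
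$\x_1=\f(\x,\bth_0)$. For $\x\in\X\setminus\X_r$ we have
$\tau(\x,\pi)=1+\tau(\x_1,\pi')$. Hence
\begin{equation}\label{eq:first}
\PRA=T\PRA\ \text{ on }\X\setminus\X_r,\qquad
\PRA=1\ \text{ on }\X_r,\qquad
\PRA=0\ \text{ on }\R^n\setminus\X,
\end{equation}
where the last two identities hold by definition.

\subsection{The Barrier-like Condition}

A function $\tilde v\in C(\Xh)$ is a \emph{barrier function} with parameters
$\gamma\in(0,1)$ and $\beta\ge0$ if
\begin{subequations}\label{eq:B}
\begin{align}
\tilde v&\ge\epsilon+\frac{\epsilon\beta-\beta}{1-\gamma}
  &&\text{on }\X_0,\label{eq:B1}\\
\beta+\tilde v&\le\gamma\,T\tilde v
  &&\text{on }\overline{\X\setminus\X_r},\label{eq:B2}\\
\tilde v&\le1
  &&\text{on }\overline{\X_r},\label{eq:B3}\\
(1-\gamma)\tilde v&\le-\beta
  &&\text{on }\overline{\Xh\setminus\X}.\label{eq:B4}
\end{align}
\end{subequations}
Theorem~1 of \cite{xue-continuous} has two parts, both under
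Assumption~\ref{ass:main}. First, if a barrier function exists, then
$\PRA\ge\epsilon$ on $\X_0$. Second, a strict margin implies that some barrier
function satisfies all of \eqref{eq:B} strictly, provided that
\begin{equation}\label{eq:uac}
\sup_{\x\in\X\setminus\X_r}\mathbb{P}_{\bth}\bigl(\f(\x,\bth)\in A_i\bigr)\to0
\end{equation}
for all Borel sets $A_i\subseteq\Xh$ whose Lebesgue measures tend to zero. We do
not assume \eqref{eq:uac}.

\section{Continuous Barrier-like Conditions}\label{sec:main}

We begin with the construction, then prove the characterization, and finally pass
to polynomials. Let
\[
d(\x):=\min\{\tfrac12,\dist(\x,\R^n\setminus\X)\},\qquad
d_r(\x):=\min\{\tfrac12,\dist(\x,\R^n\setminus\X_r)\}.
\]
These functions are continuous. Because $\X$ and $\X_r$ are open, $d$ is positive
exactly on $\X$ and $d_r$ exactly on $\X_r$. For $\x\in\R^n$ and integers $j\ge1$,
define
\begin{equation}\label{eq:S}
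S(\x,\pi):=\sum_{k=0}^{\infty}d(\x_0)\cdots d(\x_{k-1})\,d_r(\x_k),
\qquad
u_j(\x):=\mathbb{E}_\pi\bigl[S(\x,\pi)^{1/j}\bigr].
\end{equation}

\begin{lemma}\label{lem:u}
Under Assumption~\ref{ass:main}:
\begin{enumerate}
\item[(a)] each $u_j$ is a continuous function from $\R^n$ to $[0,1]$;
\item[(b)] $u_j\uparrow\PRA$ pointwise, and in particular $u_j=0$ on
$\R^n\setminus\X$;
\item[(c)] $u_j\le2^{-1/j}\,Tu_j$ on $\R^n\setminus\X_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The $k$th term of $S$ is jointly measurable, is continuous in $\x$, and lies
in $[0,2^{-k-1}]$. The series therefore converges uniformly, so $S$ is jointly
measurable, is continuous in $\x$, and lies in $[0,1]$. Dominated convergence
gives (a).

(b) The $k$th term is positive exactly when $\x_0,\dots,\x_{k-1}\in\X$ and
$\x_k\in\X_r$. Thus $S>0$ if and only if $\tau<\infty$. Since $0\le S\le1$, the
roots $S^{1/j}$ increase to the indicator of $\{\tau<\infty\}$. Monotone
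convergence gives (b).

(c) If $\x\notin\X_r$, the term $k=0$ vanishes. Factoring $d(\x)$ out of the other
terms gives
\begin{equation}\label{eq:shift}
S(\x,\pi)=d(\x)\,S(\f(\x,\bth_0),\pi')\le\tfrac12\,S(\f(\x,\bth_0),\pi').
\end{equation}
Take $j$th roots and integrate, first over $\pi'$ and then over $\bth_0$.
\end{proof}

The next theorem contains both parts of \cite[Theorem~1]{xue-continuous}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:main} hold and let $\epsilon\in(0,1)$. If
$\tilde v\in C(\Xh)$, $\gamma\in(0,1)$ and $\beta\ge0$ satisfy \eqref{eq:B}, then
$\PRA>\epsilon$ on $\X_0$. Conversely, if $\PRA>\epsilon$ on $\X_0$, then for
every sufficiently large $j$ all four inequalities in \eqref{eq:B} hold strictly
with the continuous function and the parameters
\begin{equation}\label{eq:choice}
\tilde v=u_j-\frac1j,\qquad \gamma=2^{-1/j},\qquad
\text{any }\beta\in\Bigl[0,\frac{1-\gamma}{j}\Bigr).
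\end{equation}
\end{theorem}

\begin{proof}
\textbf{1. Sufficiency Direction.}
Put $\kappa:=\beta/(1-\gamma)$ and $w:=(\tilde v+\kappa)/(1+\kappa)$. On their
respective sets, the inequalities \eqref{eq:B1}--\eqref{eq:B4} become
\[
w\ge\epsilon,\qquad w\le\gamma\,Tw,\qquad w\le1,\qquad w\le0.
\]
Let $M:=\sup_{\Xh}\max\{w-\PRA,0\}$, which is finite. By \eqref{eq:first}, we have
$w-\PRA\le0$ on $\X_r$ and on $\Xh\setminus\X$, while on $\X\setminus\X_r$
\[
w-\PRA\le\gamma\,Tw-T\PRA\le\gamma\,T(w-\PRA)\le\gamma M.
\]
So $M\le\gamma M$, which forces $M=0$, that is, $w\le\PRA$ on $\Xh$. On
$\X_0\subseteq\X\setminus\X_r$ this yields
$\epsilon\le w\le\gamma\,Tw\le\gamma\,T\PRA=\gamma\,\PRA$, and hence
$\PRA>\epsilon$.

\medskip
\noindent\textbf{2. Necessity Direction.}
By Lemma~\ref{lem:u}(a) and (b), the sets $\{u_j-1/j>\epsilon\}$ are open,
increase with $j$, and cover $\X_0$. By compactness, they contain $\X_0$ for all
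large $j$. For such $j$, the choice \eqref{eq:choice} and Lemma~\ref{lem:u} give
\begin{align*}
\tilde v&>\epsilon\ge\epsilon+\frac{\epsilon\beta-\beta}{1-\gamma}
  &&\text{on }\X_0,\\
\gamma\,T\tilde v-\tilde v&=(\gamma\,Tu_j-u_j)+\frac{1-\gamma}{j}
  \ge\frac{1-\gamma}{j}>\beta
  &&\text{on }\R^n\setminus\X_r,\\
\tilde v&\le1-\frac1j<1
  &&\text{on }\R^n,\\
(1-\gamma)\tilde v&=-\frac{1-\gamma}{j}<-\beta
  &&\text{on }\R^n\setminus\X.
\end{align*}
The last three sets are closed, so they contain the closures that appear in
\eqref{eq:B2}--\eqref{eq:B4}.
\end{proof}

This completes the proof of the main theorem. Polynomial barrier functions follow
by the approximation step of \cite[Theorem~2]{xue-continuous}.

\begin{theorem}[Polynomial Barrier Functions]\label{thm:poly}
Let Assumption~\ref{ass:main} hold and let $\epsilon\in(0,1)$. Then
$\PRA>\epsilon$ on $\X_0$ if and only if some $p\in\R[\x]$, $\gamma\in(0,1)$ and
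$\beta>0$ satisfy all of \eqref{eq:B} strictly, with $p$ in place of $\tilde v$.
\end{theorem}

\begin{proof}
Sufficiency is a case of Theorem~\ref{thm:main}. For necessity, use
\eqref{eq:choice} with $j$ large and $\beta=(1-\gamma)/(2j)$. By the last display,
the two sides of each inequality in \eqref{eq:B} then differ by at least
$(1-\epsilon)\beta$. Replacing $\tilde v$ by $p$ changes each difference by at
most $2\sup_{\Xh}|p-\tilde v|$. Since $\Xh$ is compact, the Weierstrass
approximation theorem provides a polynomial $p$ for which this is less than
$(1-\epsilon)\beta$.
\end{proof}

\section{Computation via Sum-of-Squares Programming}\label{sec:sos}

The SOS program of \cite[Section~4]{xue-continuous} relies on \eqref{eq:uac} only
for the existence of a polynomial barrier function. We repeat its short
justification with Theorem~\ref{thm:poly} as the input. Let $K_1,\dots,K_4$ be the
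four compact sets in \eqref{eq:B}, in order.

\begin{assumption}\label{ass:poly}
The map $\f$ is polynomial in $\x$, and $Tp$ is a polynomial for every
$p\in\R[\x]$. Each $K_\ell$ has the form
$\{\x\in\R^n\mid g(\x)\ge0\text{ for all }g\in G_\ell\}$ with
$G_\ell\subset\R[\x]$ finite.
\end{assumption}

Add to each $G_\ell$ the polynomial $R-\|\x\|^2$, with $R>0$ so large that
$K_\ell$ does not change. Let $\mathcal{M}(G_\ell)$ consist of the polynomials
$\sigma_0+\sum_{g\in G_\ell}\sigma_g\,g$ in which $\sigma_0$ and all $\sigma_g$
are sums of squares. Putinar's Positivstellensatz \cite{putinar} states that, when
$G_\ell$ contains such a ball constraint, every polynomial that is strictly
positive on $K_\ell$ lies in $\mathcal{M}(G_\ell)$. The SOS program is
\begin{equation}\label{eq:sos}
\begin{aligned}
p-\epsilon-\frac{\epsilon\beta-\beta}{1-\gamma}&\in\mathcal{M}(G_1),
&\qquad \gamma\,Tp-p-\beta&\in\mathcal{M}(G_2),\\
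1-p&\in\mathcal{M}(G_3),
&\qquad -\beta-(1-\gamma)p&\in\mathcal{M}(G_4).
\end{aligned}
\end{equation}

\begin{theorem}[Soundness and Completeness]
Let Assumptions~\ref{ass:main} and \ref{ass:poly} hold and let $\epsilon\in(0,1)$.
Then \eqref{eq:sos} holds for some $p\in\R[\x]$, $\gamma\in(0,1)$ and $\beta\ge0$
if and only if $\PRA>\epsilon$ on $\X_0$. In that case one can take $\beta>0$.
\end{theorem}

\begin{proof}
Members of $\mathcal{M}(G_\ell)$ are nonnegative on $K_\ell$. So \eqref{eq:sos}
implies \eqref{eq:B}, and Theorem~\ref{thm:main} applies. Conversely,
Theorem~\ref{thm:poly} supplies $p$, $\gamma$ and $\beta>0$ for which the four
polynomials in \eqref{eq:sos} are strictly positive on their respective sets.
Putinar's theorem then gives \eqref{eq:sos}.
\end{proof}

\section{Illustrative Examples}\label{sec:ex}

The first example evaluates the construction for a system that violates
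\eqref{eq:uac}. The second shows that openness of the target cannot simply be
dropped.

\begin{example}
Let $x_{k+1}=\theta_kx_k$, where $\theta_k$ is $0$ or $2$ with equal probability.
Take $\X=(-1,1)$, $\X_r=(-\frac14,\frac14)$, $\X_0=[\frac14,\frac38]$ and
$\Xh=[-2,2]$. Every transition law has an atom at $0$, so \eqref{eq:uac} fails.
The reach-avoid probability is discontinuous: it equals $\frac34$ on
$[\frac14,\frac12)$ and $\frac12$ on $[\frac12,1)$.

Put $\gamma=2^{-1/j}$. Since $S(0,\pi)=\sum_{k\ge0}2^{-k}\cdot\frac14=\frac12$, we
have $u_j(0)=\gamma$. Outside the target, the equality in \eqref{eq:shift} gives
$u_j(x)=\frac12d(x)^{1/j}\bigl(\gamma+u_j(2x)\bigr)$. Therefore
\[
u_j(x)=
\begin{cases}
\frac{\gamma}{2}(1-x)^{1/j},&\frac12\le x\le1,\\[1mm]
\frac{\gamma^2}{2}+\frac{\gamma^2}{4}(1-2x)^{1/j},&\frac14\le x\le\frac12.
\end{cases}
\]
Using $\gamma^k\ge1-k/j$, we obtain
$\tilde v\ge\frac{\gamma^2}{2}+\frac{\gamma^4}{4}-\frac1j\ge\frac34-\frac3j$ on
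$\X_0$. Thus \eqref{eq:choice} certifies any threshold $\epsilon<\frac34$ as soon
as $3/j<\frac34-\epsilon$.
\end{example}

\begin{example}
Let $x_{k+1}=x_k+2$, with $\X=(-1,3)$, $\X_0=\{0\}$, $\Xh=[-1,5]$ and the closed
target $\X_r=[2,\frac52]$. Then $\PRA(0)=1$, whereas $\PRA=0$ on $(-1,0)$. The
sufficiency proof does not use openness. A continuous barrier function would
therefore give a continuous $w$ with $w\le0$ on $(-1,0)$ and $w(0)\ge\epsilon>0$,
which is impossible.
\end{example}

\section{Conclusion}\label{sec:con}

Under Assumption~\ref{ass:main}, a continuous barrier function exists exactly when
the reach-avoid specification holds with a strict margin, and in that case
$\mathbb{E}_\pi[S^{1/j}]-1/j$ is one for all large $j$. This formula replaces the
construction and regularization of an l.s.c.\ barrier function, and it needs no
absolute continuity of the transition kernels. The general argument gives no
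numerical bound on $j$ or on the degree of a polynomial barrier function; we leave
such bounds to future work.

\end{document}
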